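# The Exact Efficiency Bound for Factor-Driven Two-Regime Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the coefficients of a two-regime regression can be estimated when the regime depends on latent factors, recovered from $N$ series over $T$ periods, and the threshold effect is of order $T^{-\varphi}$. With Gaussian errors, the local asymptotic minimax risk is that of an oracle who sees the regimes but must discard every period in which the factors lie within $\kappa(\varphi)\sqrt{(\log T)/N}$ of the regime boundary. The function $\kappa$ is universal, is given by elliptic integrals, and tends to $2/\pi$ as $\varphi\to0$. We attain the bound with linear estimating equations that allow serial dependence and have conventional standard errors. The bound describes the whole transition from the oracle property to the failure of $\sqrt T$-consistency.

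## 1 Introduction

Consider the regression and the panel
$$y_t=x_t'\beta_0+x_t'\delta_0\,1\{u_t>0\}+\varepsilon_t,\qquad u_t=g_t'\gamma_0-c_0,\tag{1.1}$$
$$\mathcal Y_t=\Lambda g_t+e_t,\qquad t=1,\dots,T.\tag{1.2}$$
We observe $(y_t,x_t)$ and the $N$-vector $\mathcal Y_t$, but not the $K$ factors $g_t$. This is the model of Lee, Liao, Seo and Shin (2021), henceforth LLSS. As in their work, the threshold effect $\delta_0$ is of order $T^{-\varphi}$ with $0<\varphi<1/2$. We study $\alpha_0=(\beta_0',\delta_0')'$.

When the threshold variable is observed, $\alpha_0$ can be estimated as well as if the regimes were known (Chan, 1993; Hansen, 2000). LLSS extend this oracle property to least squares with estimated factors under the condition $T=O(N)$. They compare it with the conditions $T^{1/2}=o(N)$ and $T^{5/8}=o(N)$ of Bai and Ng (2006, 2008), and suggest that more nonlinear problems need larger panels. These are sufficient conditions for particular estimators. They leave open how much information is lost because the factors are latent.

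We compute that loss exactly. Let $\Sigma_e=\operatorname{var}(e_t)$, and normalize the model so that
$$N^{-1}\Lambda'\Sigma_e^{-1}\Lambda\to I_K,\qquad|\gamma_0|=1.\tag{1.3}$$
Then $u_t$ is the signed distance to the boundary, and the panel measures it with variance about $1/N$. Put
$$Z_t=(x_t',\,x_t'1\{u_t>0\})',\qquad Q(r)=\mathbb E\big[Z_tZ_t'1\{|u_t|>r\}\big],\qquad\omega=\lim\frac{\log T}{N}.$$
Our main result is that, with Gaussian errors, the best asymptotic distribution of $\sqrt T(\hat\alpha-\alpha_0)$ in the local minimax sense is
$$\mathcal N\Big(0,\ \sigma_\varepsilon^2\,Q\big(\kappa(\varphi)\sqrt\omega\big)^{-1}\Big),\tag{1.4}$$
where $\kappa$ is the explicit function (2.2). Periods in the strip $|u_t|<\kappa(\varphi)\sqrt\omega$ contribute nothing, although almost all of them can be classified correctly. Periods outside it contribute as much as if their regimes were observed.

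The lower bound holds even if the threshold, the loadings and both error distributions are known, so that the only nuisance parameter is the law of $(x_t,g_t)$. A tangent-space calculation with fixed nuisance scores misses it and returns the oracle variance whenever $N\to\infty$. Simply deleting periods near the estimated boundary does not attain it either: to remove the bias, the deleted strip must be at least $\pi/2$ times too wide.

The closest earlier method is that of Butucea and Taupin (2008). For a step function observed with fixed, known measurement noise, they deconvolve a weight that vanishes at the jump, and under Gaussian noise they obtain a rate slower than $\sqrt T$. Chong et al. (2018) reduce the bias caused by a mismeasured threshold variable. Evdokimov and Zeleneev (2023) and Bonhomme, Jochmans and Weidner (2024) remove the bias in smooth models when the noise vanishes polynomially. To our knowledge, no efficiency bound such as (1.4) has been available. That classical information bounds can be unattainable was shown by Ritov and Bickel (1990).

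Our proof pairs a linear estimator with a least favorable perturbation, in the spirit of Donoho and Liu (1991). Both are built from the solution of a double obstacle problem, similar to the constrained equilibrium problems of Dragnev and Saff (1997). We also use a classical device for rounding a measure to integer masses (Koosis, 1992, Chapter X).

Section 2 defines the estimator and Section 3 gives its asymptotic properties. Section 4 establishes the bound, Section 5 treats inference, and Section 6 concludes. The proofs are in the appendices.

We write $|\cdot|$ for Euclidean and spectral norms, $\|\cdot\|_p$ for Lebesgue norms, $n_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, and $\star$ for convolution. The Fourier transform is $k^*(\xi)=\int e^{i\xi u}k(u)\,du$. Constants $C$ do not depend on $N$ or $T$, and the dimensions of $x_t$ and $g_t$ are fixed. Finally, $v_t=(I-\gamma_0\gamma_0')g_t$.

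## 2 Estimation via Weighted Moment Equations

### 2.1 Preliminary Estimates

Let $T_0=\lfloor T/\log T\rfloor$. Let $\hat\Lambda$ contain the $K$ leading eigenvectors of $T_0^{-1}\sum_{t\le T_0}\mathcal Y_t\mathcal Y_t'$, and let $\hat\Sigma$ be a positive definite matrix computed from the same periods. Set
$$\tilde g_t=M\mathcal Y_t,\qquad M=N^{-1/2}(\hat\Lambda'\hat\Sigma^{-1}\hat\Lambda)^{-1/2}\hat\Lambda'\hat\Sigma^{-1}.$$

On the periods $T_0<t\le2T_0$, fit (1.1) by least squares with $\tilde g_t$ in place of $g_t$. Search over a grid of mesh $1/\log T$ in $\{|\gamma|=1,\ |c|\le\bar c\}$, where $\bar c$ is a sufficiently large constant. Call the result $(\tilde\gamma,\tilde c,\tilde\delta)$, after reversing all three signs if the first element of $\tilde\delta$ is negative. For a radius $R$, define
$$\tilde u_t=\tilde g_t'\tilde\gamma-\tilde c,\qquad I_t=1\{|(I-\tilde\gamma\tilde\gamma')\tilde g_t|\le R\}.$$

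### 2.2 The Function $\kappa$

For $0<a<b<1$, let $S(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$. We take the branch that is analytic in the upper half-plane with $S(z)\sim z^2$ at infinity. Given $\varphi$, determine $(a,b)$ from
$$\int_1^\infty\Big(\frac{s^2}{S(s)}-1\Big)ds=1,\qquad\frac2\pi\int_a^b\!\int_1^\infty\frac{|S(\xi)|\,s^2}{S(s)(s^2-\xi^2)}\,ds\,d\xi=\varphi,\tag{2.1}$$
and put
$$\kappa(\varphi)=\frac{2ab}{\pi}\int_1^\infty\frac{ds}{S(s)}.\tag{2.2}$$

**Proposition 2.1.** *For each $\varphi\in(0,1/2)$, the system (2.1) has a unique solution. The function $\kappa$ is continuous, $\kappa(0+)=2/\pi$, and $0<\kappa(\varphi)\le(2/\pi)\sqrt{1-2\varphi}$.*

The following functions on the upper half-plane drive both the estimator and the lower bound:
$$\psi(z)=\frac{2S(z)}{\pi i}\int_1^\infty\frac{s^2\,ds}{S(s)(s^2-z^2)},\qquad\Psi(z)=\int_0^z\{\psi(z')-z'\}\,dz'.\tag{2.3}$$
Write $h=\operatorname{Re}\Psi$ and $\vartheta=\operatorname{Im}\Psi$. Values on the real line are limits from above.

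### 2.3 Weights

Let $\mu$ be a bounded, continuous, nondecreasing function on $[0,\infty)$ with $\mu(0)=0$. Let $s_j$ be the first point at which it reaches the integer $j\ge1$. Using the principal logarithm, define
$$D_\mu(z)=\prod_j\Big(1-\frac{z^2}{s_j^2}\Big)\exp\Big\{-\int_0^\infty\log\Big(1-\frac{z^2}{s^2}\Big)d\mu(s)\Big\}.\tag{2.4}$$

Choose $\underline\varphi\in(0,\varphi)$, and compute $a,b,\Psi$ for $\underline\varphi$. Let $L$ be the smallest number not below $\log T$ with $L\vartheta(a)\in\pi\mathbb Z$, and let $\Xi=\sqrt{NL}$. Set
$$G(z)=e^{L\Psi(z/\Xi)}D_\mu(z),\qquad\mu'(s)=-\frac{L}{\pi\Xi}\,\vartheta'(s/\Xi)\,1\{b\Xi<s<\Xi\}.\tag{2.5}$$

A *template* is a real Schwartz function $k$ such that $k^*$ has compact support and $k(0)=k'(0)=0$. Templates can approach $1_{(0,\infty)}$ boundedly and pointwise. To see this, convolve $1_{(1/m,m)}$ with a very narrow band-limited Schwartz kernel, and correct $k(0)$ and $k'(0)$ with small multiples of two fixed band-limited functions.

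With $k_1=k1_{(0,\infty)}$ and $k_0=k-k_1$, define the real weights $w_0,w_1$ by
$$w_1^*=k_1^*\,G\,e^{\xi^2/(2N)}1\{|\xi|\le\Xi\},\qquad w_0^*=k_0^*\,\overline G\,e^{\xi^2/(2N)}1\{|\xi|\le\Xi\}.\tag{2.6}$$
Each weight may be large and oscillating, but their sum is bounded. Averaged over the factor estimation error, each is negligible in the opposite regime.

### 2.4 Estimator

**Algorithm 1.**

1. Compute $\tilde u_t$ and $I_t$ as in Section 2.1.
2. Compute the weights $w_0,w_1$.
3. Return the solution $\hat\alpha$ of the linear system $\sum_{t>3T_0}m_t(\alpha)=0$, where
$$m_t(\alpha)=I_t\begin{pmatrix}x_t\{w_0(\tilde u_t)(y_t-x_t'\beta)+w_1(\tilde u_t)(y_t-x_t'\beta-x_t'\delta)\}\\ x_t\{w_1(-\tilde u_t)(y_t-x_t'\beta)+w_0(-\tilde u_t)(y_t-x_t'\beta-x_t'\delta)\}\end{pmatrix}.$$

The simpler choice $w_0=0$, $w_1=1_{(\eta,\infty)}$, $R=1/\eta$ gives least squares after deleting periods near the boundary. We call this the *trimmed estimator*.

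## 3 Asymptotic Properties

### 3.1 Regularity Conditions

The law of the data may change with $T$.

**Assumption 1.**

(i) The process $(x_t,g_t,e_t,\varepsilon_t)$ is strictly stationary. Its $\rho$-mixing coefficients have sum at most $C$, and its $\beta$-mixing coefficient at lag $T_0$ tends to zero.

(ii) Given $\mathcal F_{t-1}=\sigma\{(x_s,g_s,e_s,\varepsilon_{s-1}):s\le t\}$, the error $\varepsilon_t$ has mean zero, variance at least $1/C$, and fourth moment at most $C$.

(iii) The law of $(x_t,g_t)$ has a density with respect to a fixed law $\Pi$, and this density tends to one uniformly. Under $\Pi$, fourth moments are finite, $g_t$ has a positive Lebesgue density, and $\mathbb E(x_tx_t'\mid g_t)$ is nonsingular a.s.

(iv) The pair $(\gamma_0,c_0)$ is fixed, and $T^\varphi\delta_0\to d_0$, whose first element is positive.

The sign condition labels the regimes. The matrix $Q(r)$ is computed under $\Pi$. It is positive definite and decreases strictly to zero as $r$ grows.

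**Assumption 2.** The rows of $\Lambda$ are bounded, the eigenvalues of $\Sigma_e$ lie in $[1/C,C]$, and (1.3) holds. Moreover, $\mathbb E\{\exp(\tau'e_t)\mid x_t,g_t\}\le\exp(C|\tau|^2)$ for all $\tau\in\mathbb R^N$.

**Assumption 3.** The vector $e_t$ is Gaussian and independent of $(x_t,g_t)$, and $|\hat\Sigma-\Sigma_e|=o_P(1)$.

Serial and cross-sectional correlation are allowed. Sub-Gaussian tails, $\beta$-mixing and full support are requirements that LLSS do not impose. Assumption 3 is not needed for the oracle property.

**Remark 3.1.** LLSS require the same consistency of $\hat\Sigma$ for their bootstrap. If $N\asymp\log T$ and $\Sigma_e$ is diagonal or has a fixed bandwidth, it is obtained by banding the covariance matrix of the principal component residuals. Indeed, let $P$ project onto the span of $\Lambda$. The estimated projection is within $O_P(1/N)$ of $P$, so the residual covariance is $(I-P)\Sigma_e(I-P)+o_P(1)$. The entries of $(I-P)\Sigma_e(I-P)-\Sigma_e$ are $O(N^{-1/2})$.

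### 3.2 Asymptotic Distribution

Least squares with known regimes, restricted to the periods with $|u_t|>r$, has the expansion
$$\sqrt T(\hat\alpha-\alpha_0)=Q(r)^{-1}\frac1{\sqrt T}\sum_{t=1}^TZ_t\varepsilon_t1\{|u_t|>r\}+o_P(1).\tag{3.1}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with $\omega=0$ and $\hat\Sigma=I$. If $\eta\to0$ sufficiently slowly, the trimmed estimator satisfies (3.1) with $r=0$.*

For $\omega>0$, let $k_{[r]}$ denote the template with a gap inserted at the origin:
$$k_{[r]}(u)=k_1(u-r)+k_0(u+r).$$

**Theorem 3.2.** *Let Assumptions 1–3 hold with $0<\omega<\infty$, and use the weights (2.6). Put $\underline r=\kappa(\underline\varphi)\sqrt\omega$ and*
$$A_t^\infty=1\{|v_t|\le R\}\big(k_{[\underline r]}(u_t)x_t',\ k_{[\underline r]}(-u_t)x_t'\big)'.$$
*If $\mathbb E_\Pi A_t^\infty Z_t'$ is nonsingular, then*
$$\sqrt T(\hat\alpha-\alpha_0)=(\mathbb E_\Pi A_t^\infty Z_t')^{-1}\frac1{\sqrt T}\sum_{t=1}^TA_t^\infty\varepsilon_t+o_P(1).$$
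*If $\underline\varphi\uparrow\varphi$, $R\to\infty$, and $k\to1_{(0,\infty)}$ boundedly and pointwise, all sufficiently slowly, then (3.1) holds with $r=\kappa(\varphi)\sqrt\omega$.*

**Remark 3.2.** Knowledge of $\varphi$ is unnecessary. By Lemma C.1, $\tilde\varphi=-\log|\tilde\delta|/\log T$ is consistent for it. For small fixed $\eta$, take $\underline\varphi=\eta\lfloor\tilde\varphi/\eta\rfloor-\eta$. With probability tending to one, this equals one of at most two fixed numbers in $[\varphi-2\eta,\varphi-\eta]$, and the theorem applies to each.

## 4 The Efficiency Bound

### 4.1 Local Minimax Risk

**Assumption 4.** The observations are i.i.d. over $t$. The variables $(x_t,g_t)$, $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $e_t\sim\mathcal N(0,\Sigma_e)$ are independent, and $\delta_0=d_0T^{-\varphi}$. Under $\Pi$, $x_t'd_0\ne0$ a.s. and the conditional density of $u_t$ satisfies
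$$p(u\mid x,v)\ge c(x,v)\,n_{\sigma_0}(u)$$
for some $\sigma_0>0$ and some positive measurable function $c$.

The density condition holds, for example, if $g_t$ and the nonconstant regressors are jointly normal with nonsingular covariance. It rules out regressors that reveal the regime.

Let $\mathcal P_T$ consist of the models in which the coefficient $\alpha$ and the law $\Pi'$ of $(x_t,g_t)$ satisfy
$$|\alpha-\alpha_0|\le\frac{\log T}{\sqrt T},\qquad\sup\Big|\frac{d\Pi'}{d\Pi}-1\Big|\le\frac1{\log T}.$$
All other components are fixed and may be used by the estimator.

**Theorem 4.1.** *Let Assumptions 1, 2 and 4 hold. Let the loss $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. The infima below run over all estimators.*

*(i) If $0\le\omega<\infty$, then*
$$\lim_{T\to\infty}\inf_{\hat\alpha}\sup_{\mathcal P_T}\mathbb E\,\ell\big(\sqrt T(\hat\alpha-\alpha)\big)=\int\ell\;d\mathcal N\Big(0,\ \sigma_\varepsilon^2\,Q\big(\kappa(\varphi)\sqrt\omega\big)^{-1}\Big).$$

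*(ii) If $\omega=\infty$, then $\inf_{\hat\alpha}\sup_{\mathcal P_T}\mathbb P(\sqrt T|\hat\alpha-\alpha|>B)\to1$ for every $B<\infty$.*

### 4.2 Phase Transition

The theorem separates three phases.

- **Oracle phase, $\omega=0$.** Nothing is lost. By Theorem 3.1, this does not depend on normality, and $N/\log T\to\infty$ takes the place of $T=O(N)$.
- **Critical phase, $0<\omega<\infty$.** The rate is $\sqrt T$, but the variance is strictly larger than the oracle's. For example, if $x_t=1$ and $u_t$ is symmetric, the relative efficiency is $\mathbb P\{|u_t|>\kappa(\varphi)\sqrt\omega\}$.
- **Irregular phase, $\omega=\infty$.** No estimator is $\sqrt T$-consistent uniformly over $\mathcal P_T$.

In the critical phase, trimming at $\eta$ leaves a Gaussian tail of misclassified periods, and hence a bias of order $T^{-\varphi}e^{-N\eta^2/2}$ up to lower-order factors. Trimming therefore needs the radius $\sqrt{(1-2\varphi)\omega}$. By Proposition 2.1, this is at least $\pi/2$ times the optimal radius.

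## 5 Inference

Let $\hat J=-T^{-1}\sum_{t>3T_0}\partial m_t/\partial\alpha'$ and $\hat\Omega=T^{-1}\sum_{t>3T_0}m_t(\hat\alpha)m_t(\hat\alpha)'$.

**Theorem 5.1.** *In the setting of Theorem 3.1 or 3.2, with the tuning parameters held fixed,*
$$\big(\hat J^{-1}\hat\Omega\,\hat J'^{-1}\big)^{-1/2}\sqrt T(\hat\alpha-\alpha_0)\xrightarrow{d}\mathcal N(0,I).$$

## 6 Conclusions

For the regression coefficients, the cost of latent factors is the loss of a strip of half-width $\kappa(\varphi)\sqrt{(\log T)/N}$ around the regime boundary. We have identified $\kappa$ and constructed an estimator that loses nothing more. The exact constant is proved for Gaussian idiosyncratic errors and a diminishing threshold effect. Other error laws, and the optimal rate in the irregular phase, remain open.

## Appendix A. The Extremal Function

### A.1 A Roadmap of the Proof

The estimator and the least favorable perturbation each consist of two functions associated with opposite half-lines. Their Fourier transforms are therefore built from functions analytic in opposite half-planes. The statistical constraints become two obstacles for a log-modulus, and $h$ solves the resulting obstacle problem.

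Appendix B builds the estimator's weights from $e^{L\Psi}$ and the perturbations from $e^{-L\Psi}$. The same derivative $\Psi'(0)=i\kappa$ sets the radius in both, which is why the bounds agree. Appendices C and D give the statistical arguments.

We repeatedly use the following fact, proved by closing the contour. Suppose a function is analytic in the upper half-plane, and is continuous and $O((1+|z|)^{-2})$ on its closure. Then its inverse Fourier transform vanishes on $(-\infty,0]$. The lower half-plane corresponds in the same way to $[0,\infty)$.

### A.2 Properties of $\Psi$

**Lemma A.1.** *Let $(a,b)$ solve (2.1). Then $\Psi$ is bounded and continuous on the closed upper half-plane, $\Psi(-\bar z)=\overline{\Psi(z)}$, and $\Psi(z)=i\kappa z+O(|z|^2)$ near zero. Moreover:*

*(i) $h(\xi)+\xi^2/2$ is nondecreasing for $\xi\ge0$, equals $0$ on $[0,a]$, and equals $\varphi$ on $[b,1]$. On $[1,\infty)$, $h=\varphi-1/2$.*

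*(ii) $\vartheta'$ is positive and bounded on $[0,a)$, zero on $[a,b]$, and negative and square integrable on $(b,1)$.*

*(iii) $h\ge\varphi-1/2$ on the closed upper half-plane.*

*Proof.* We can write
$$\psi(z)=\frac{S(z)}{\pi i}\int_{|s|>1}\frac{s\,ds}{S(s)(s-z)}.$$
The function $z/S(z)$ belongs to the Hardy space $H^{3/2}$. Representing it by the Cauchy integral of its real part gives
$$\psi(z)-z=-\frac{S(z)}{\pi i}\int_{-1}^1\frac{\operatorname{Re}\{s/S(s)\}}{s-z}\,ds.$$
The numerator is odd, so the right side is even and analytic in $|z|>1$ and bounded at infinity. It is thus a constant plus $O(z^{-2})$.

To find the constant, put $z=iy$ in (2.3). Since $S(iy)=-y^2+O(1)$ and $\int_1^\infty(s^2+y^2)^{-1}ds=\pi/(2y)-y^{-2}+O(y^{-4})$,
$$\psi(iy)-iy\to\frac{2i}\pi\Big\{\int_1^\infty\Big(\frac{s^2}{S(s)}-1\Big)ds-1\Big\}=0.$$
Also, $\psi$ is continuous up to the real line except for logarithmic singularities at $\pm1$. Hence $\Psi$ is bounded and continuous, with a limit at infinity. The symmetry and the value $\psi(0)=i\kappa$ follow from (2.3).

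For $0\le\xi<1$, the integral defining $\psi$ is positive. The factor $S(\xi)$ is negative on $[0,a)$, equals $i|S(\xi)|$ on $[a,b]$, and is positive on $(b,1)$. For $\xi>1$, the Plemelj formula gives $\operatorname{Re}\psi(\xi)=\xi$. Together with the second equation in (2.1), these facts prove (i) and (ii).

If (iii) failed, then by (i) the harmonic function $h$ would attain its minimum at a real point with $|\xi|<b$. Its inward normal derivative there is $-\vartheta'(\xi)\le0$, contradicting Hopf's lemma. ∎

*Proof of Proposition 2.1.* Let $J(a,b)$ be the first integral in (2.1). It is continuous and strictly increasing in each argument on $\{0\le a\le b\le1,\ a<1\}$. Direct integration gives $J(0,1)=1$ and $J(a,a)=a\operatorname{artanh}a$. Let $a_*\operatorname{artanh}a_*=1$. Then $J=1$ defines a continuous, strictly decreasing curve $b(a)$ from $(0,1)$ to $(a_*,a_*)$.

In the second integral,
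$$\frac{|S(\xi)|^2}{S(s)^2}=\frac{\xi^2-a^2}{s^2-a^2}\cdot\frac{b^2-\xi^2}{s^2-b^2}$$
decreases in $a$ and increases in $b$. The left side of the second equation therefore decreases strictly along the curve, and it is continuous by dominated convergence. It equals $\int_0^1\xi\,d\xi=1/2$ at $(0,1)$ and zero at $(a_*,a_*)$. This proves existence, uniqueness and continuity. At $(a_*,a_*)$, formula (2.2) gives $2/\pi$.

Finally, the Poisson formula gives $\kappa=-\pi^{-1}\int_{\mathbb R}h(\xi)\xi^{-2}d\xi$. By Lemma A.1, $-h\le\min(\xi^2/2,\ 1/2-\varphi)$. Integrating yields the upper bound. ∎

### A.3 Rounding a Measure

The next lemma is a version of the classical estimate in Koosis (1992).

**Lemma A.2.** *Let $\mu$ in (2.4) be absolutely continuous, with $\mu'$ compactly supported, square integrable and bounded near zero. Then $D_\mu$ is continuous on the closed upper half-plane, $D_\mu(-\bar z)=\overline{D_\mu(z)}$, and $D_\mu(\xi)e^{-i\pi\mu(\xi)}$ is real for $\xi\ge0$. With $\{\cdot\}$ denoting the fractional part,*
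$$\log D_\mu(z)=\int_0^\infty\{\mu(s)\}\,\partial_s\log(1-z^2/s^2)\,ds\qquad(\operatorname{Im}z>0),\tag{A.1}$$
$$|D_\mu(z)|\le(1+|z|)\exp\big(C\min(\|\mu'\|_2,\|\mu'\|_\infty)\big)\qquad(\operatorname{Im}z\ge0).\tag{A.2}$$

*Proof.* Write (2.4) as $Pe^{-U}$, where $P$ is the polynomial. Since $\mu'\in L^2$, $U$ extends continuously to the real line, and $\operatorname{Im}U(\xi)=-\pi\mu(\xi)$ for $\xi\ge0$. This proves the first assertions. Integration by parts gives (A.1).

Let $z=\xi+iy$ with $y>0$. As $s$ increases, $|1-z^2/s^2|$ decreases and then possibly increases to one. The increasing part occurs only if $|\xi|>y$, and the minimum is then $2|\xi|y/|z|^2\ge y/|\xi|$. Hence (A.1) gives $|D_\mu(z)|\le\max(1,|\xi|/y)$, which proves (A.2) for $y\ge1$.

Both $|P|$ and $\operatorname{Re}U$ increase with $y$. For $0\le y<1$, therefore,
$$|D_\mu(z)|\le|D_\mu(\xi+i)|\exp\Big\{\frac12\int_{\mathbb R}\log\big(1+(\xi-s)^{-2}\big)\mu'(|s|)\,ds\Big\}.$$
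The logarithmic kernel lies in $L^1\cap L^2$, which completes the proof. ∎

## Appendix B. The Two Constructions

### B.1 The Weights

**Lemma B.1.** *Let $0<\omega<\infty$. The weights (2.6) have the following properties.*

*(i) $\|w_0\|_\infty+\|w_1\|_\infty\le T^{\underline\varphi+o(1)}$.*

*(ii) $w_0+w_1\to k_{[\underline r]}$ uniformly.*

*(iii) For any $\epsilon_T\downarrow0$, uniformly over $u\le\epsilon_T$ and $|N\sigma^2-1|\le\epsilon_T$,*
$$|w_1\star n_\sigma(u)|+|w_0\star n_\sigma(-u)|\le T^{\underline\varphi-1/2+o(1)}.$$

*Proof.* Here $L=\log T+O(1)$ and $\Xi\asymp N\asymp L$. By Lemma A.1(ii), $\mu$ in (2.5) is nondecreasing and $\|\mu'\|_2=O(\sqrt L)$. Thus (A.2) gives
$$|G(z)|\le T^{o(1)}(1+|z|)\,e^{Lh(z/\Xi)}.\tag{B.1}$$
Three integrations by parts give $|k_1^*(z)|\le C(1+|z|)^{-3}$ in the closed upper half-plane. The same bound holds for $k_0^*$ in the closed lower half-plane.

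(i) Since $\xi^2/(2N)=L(\xi/\Xi)^2/2$, (B.1) and Lemma A.1(i) give $\|w_j^*\|_1\le T^{\underline\varphi+o(1)}$.

(ii) For $a\Xi\le\xi\le\Xi$, the argument of $G(\xi)$ modulo $\pi$ is
$$L\vartheta(\xi/\Xi)+\pi\mu(\xi)=L\vartheta(a)\in\pi\mathbb Z.$$
So $G$ is real on $a\Xi\le|\xi|\le\Xi$. There, $w_0^*+w_1^*$ is a multiple of $k^*$, which vanishes on this set for large $T$.

For $|\xi|\le a\Xi$, we have $|G(\xi)|e^{\xi^2/(2N)}=D_\mu(\xi)$, and (A.1) gives
$$1\le D_\mu(\xi)\le\big(1-\xi^2/(b\Xi)^2\big)^{-1}\le C.$$
In particular, $G(\xi)\to e^{i\underline r\xi}$ for each $\xi$, because $L/\Xi\to\sqrt\omega$. By dominated convergence, $w_0^*+w_1^*$ tends in $L^1$ to $k_1^*e^{i\underline r\xi}+k_0^*e^{-i\underline r\xi}=k_{[\underline r]}^*$.

(iii) The function $w_0(-\cdot)$ is the weight $w_1$ of the template $k(-\cdot)$, so it suffices to treat $w_1$. The entire function
$$F(z)=\frac1{2\pi}\int_{-\Xi}^{\Xi}k_1^*(\xi)G(\xi)e^{-i\xi z}\,d\xi$$
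satisfies $|F(z)|\le T^Ce^{\Xi|\operatorname{Im}z|}$. For $z\le0$, the corresponding integral over $\mathbb R$ vanishes. By (B.1) and Lemma A.1(i), the part over $|\xi|>\Xi$ is at most $T^{\underline\varphi-1/2+o(1)}$. Hence
$$|F|\le T^{\underline\varphi-1/2+o(1)}\quad\text{on }(-\infty,0].\tag{B.2}$$

For $u_0\le0$, apply the two-constants theorem in the unit disc about $u_0$, slit along $[u_0-1,u_0]$. On the circle, $|F|\le T^C$. The harmonic measure of the circle tends to zero at points approaching $u_0$, uniformly in $u_0$. So (B.2) extends to every complex $o(1)$-neighborhood of $(-\infty,0]$.

Now let $\nu$ be standard normal and $\varsigma^2=\sigma^2-1/N$, with $\varsigma$ real or imaginary. Comparing Fourier transforms gives
$$w_1\star n_\sigma(u)=\mathbb EF(u+\varsigma\nu).$$
The extended bound applies on $\{|\varsigma\nu|\le\epsilon_T^{1/4}\}$. By Cauchy–Schwarz, the complement contributes at most $T^C\exp\{-N/(4\sqrt{\epsilon_T})\}$. This is smaller than every power of $1/T$. ∎

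### B.2 The Perturbations

**Lemma B.2.** *Let $\overline\varphi\in(0,1/2)$, $\sigma^2\log T\to\omega\in(0,\infty)$, and $r=\kappa(\overline\varphi)\sqrt\omega$. For every $\chi$ in a dense subspace of real $L^2(-r,r)$, there are real functions $q_1$ and $q_0$, depending on $T$ and supported on $[0,\infty)$ and $(-\infty,0]$ respectively, such that*
$$\|q_j\|_\infty\le CT^{1/2-\overline\varphi},\qquad\|(q_1-q_0)\star n_\sigma\|_2\le CT^{-\overline\varphi},\qquad\|(q_1-\chi)\star n_\sigma\|_2\to0.$$

*Proof.* Compute $a,b,\Psi$ for $\overline\varphi$, and extend $h$ by $h(\bar z)=h(z)$. Put $L=\log T$, $\Xi=\sqrt L/\sigma$, and
$$\mu(s)=\frac L\pi\,\vartheta\big(\min(s/\Xi,a)\big),\qquad\Gamma(z)=e^{-L\Psi(z/\Xi)}D_\mu(z).$$

*Step 1: the limit of $\Gamma$.* We have $0\le\mu'\le C$ and $\mu(s)\to rs/\pi$. Also, $\pi\mu(\xi)=L\vartheta(\xi/\Xi)$ on $[0,b\Xi]$, so $\Gamma$ is real on $[-b\Xi,b\Xi]$. By reflection, it extends analytically to the plane cut along the real rays $|\xi|\ge b\Xi$. By (A.2),
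$$|\Gamma(z)|\le C(1+|z|)\,e^{-Lh(z/\Xi)}.$$
On each compact set, $L|h(z/\Xi)|$ is bounded uniformly in $T$.

For $\operatorname{Im}z>0$, dominated convergence applies in (A.1), because $\{\mu(s)\}\le\min(1,Cs)$. Using the product formula for the sine and $\int_0^\infty\log(1-z^2/s^2)\,ds=-i\pi z$, we obtain $D_\mu(z)\to e^{irz}\sin(rz)/(rz)$. Vitali's theorem now gives
$$\Gamma(z)\to\frac{\sin rz}{rz}\quad\text{locally uniformly on }\mathbb C.$$

*Step 2: the functions $q_j$.* The function $\Gamma$ vanishes at $s_j$ and at $s_{-j}:=-s_j$, and $s_j\to j\pi/r$. For a set $\mathcal J$ of three nonzero integers, put $\Gamma_{\mathcal J}(z)=\Gamma(z)/\prod_{j\in\mathcal J}(z-s_j)$. Using the maximum principle near the removed zeros, we get
$$|\Gamma_{\mathcal J}(z)|\le C(1+|z|)^{-2}e^{-Lh(z/\Xi)}.\tag{B.3}$$
Let $q_1^*$ and $q_0^*$ be the boundary values of $\Gamma_{\mathcal J}$ from above and below. Then $q_1$ and $q_0$ have the stated supports, and Lemma A.1(iii) gives the first bound.

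The two boundary values agree on $|\xi|<b\Xi$. Elsewhere, $Lh(\xi/\Xi)+\sigma^2\xi^2/2\ge L\overline\varphi$ by Lemma A.1(i). With (B.3), this gives the second bound.

For all real $\xi$, $Lh(\xi/\Xi)+\sigma^2\xi^2/2\ge0$. Dominated convergence therefore gives the third assertion, with
$$\chi^*(\xi)=\frac{\sin r\xi}{r\xi\prod_{j\in\mathcal J}(\xi-j\pi/r)}.$$

*Step 3: density.* The functions $E_j(\xi)=\sin(r\xi)/(\xi-j\pi/r)$, $j\in\mathbb Z$, have equal norms and form an orthogonal basis for the Fourier transforms of $L^2(-r,r)$. By partial fractions, $\chi^*$ is a nonzero multiple of the third divided difference of $j\mapsto E_j$ over $\{0\}\cup\mathcal J$.

Suppose $f$ in this space is orthogonal to every such $\chi^*$. Taking $\mathcal J=\{1,2,j\}$ shows that $\langle E_j,f\rangle$ is a polynomial in $j$ of degree at most two. It is also square summable, so it vanishes and $f=0$. Linear combinations and real parts complete the proof. ∎

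## Appendix C. Proofs for Sections 3 and 5

By $\rho$-mixing, the variance of a sum of $T$ stationary terms, each a function of one period, is at most $CT$ times the variance of one term. We use this without further comment.

### C.1 Consistency of the Preliminary Estimates

Write $\tilde g_t=Hg_t+\zeta_t$, with $H=M\Lambda$ and $\zeta_t=Me_t$.

**Lemma C.1.** *In the setting of Theorem 3.1 or 3.2, $|H|+|H^{-1}|+\sqrt N|M|\le C$ with probability tending to one. For some $\lambda_T\in[1/C,C]$,*
$$(H'\tilde\gamma,\tilde c)=\lambda_T(\gamma_0,c_0)+o_P(1),\qquad T^\varphi\tilde\delta=d_0+o_P(1).$$
*Under Assumption 3, also $H'H\to I$, $NM\Sigma_eM'\to I$ and $\lambda_T\to1$ in probability.*

*Proof.* The sample second moment matrix of $\mathcal Y_t$ differs from $\Lambda\mathbb E(g_tg_t')\Lambda'+\Sigma_e$ by $O_P(N/\sqrt{T_0})$ in Frobenius norm. By the Davis–Kahan inequality, the projections onto the spans of $\hat\Lambda$ and $\Lambda$ differ by $O_P(T_0^{-1/2}+N^{-1})$. Hence
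$$H'H=N^{-1}\Lambda'\hat\Sigma^{-1}\Lambda+o_P(1).$$
Together with $NM\hat\Sigma M'=I$, this proves the claims about $H$ and $M$. Over the second block of periods,
$$T_0^{-1}\sum|\zeta_t|^2\le K|M|^2\Big|T_0^{-1}\sum e_te_t'\Big|=o_P(1).\tag{C.1}$$

Each grid point defines a half-space $O=\{g:g'H'\gamma>c\}$ in a fixed compact family. Consider the sample moments of $x_tx_t'$ multiplied by $1\{g_t\in O\}$, by $1\{u_t>0\}$, or by both. They converge uniformly to their values under $\Pi$, since these classes have finite $L^1(\Pi)$ bracketing numbers. The same holds with slabs in place of half-spaces.

Replacing $g_t$ by $H^{-1}\tilde g_t$ changes an indicator only if $|H^{-1}\zeta_t|>\epsilon$ or $g_t$ is within $\epsilon$ of $\partial O$. By (C.1), and letting $\epsilon\to0$, the uniform limits are unchanged.

There are $O(\log^KT)$ grid points. At each, the products of the regressors with $\varepsilon_t$ are martingale differences. Their averages are therefore $O_P(T_0^{-1/2}\log^{K/2}T)=o_P(T^{-\varphi})$ uniformly. The average of $Z_t\varepsilon_t$ obeys the same bound. Consequently, uniformly over the grid, the residual sum of squares satisfies
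$$\frac{T^{2\varphi}}{T_0}\Big(\mathrm{RSS}-\sum\varepsilon_t^2\Big)=\min_{\beta,\delta}\mathbb E_\Pi\big(x'd_01\{u>0\}-x'\beta-x'\delta1\{g\in O\}\big)^2+o_P(1).$$

The minimum is continuous in $O$ and vanishes when $\partial O$ is the true boundary. Otherwise the true boundary splits $O$ or its complement, and the minimum is positive by Assumption 1(iii). So the fitted boundary is consistent, and $T^\varphi\tilde\delta$ approaches $d_0$ or $-d_0$ according to its orientation. The sign convention selects $d_0$. ∎

### C.2 A Common Expansion

By $\beta$-mixing, we may treat the periods $t\le2T_0$ and $t>3T_0$ as independent, at a cost $o(1)$ in total variation. Condition on the former. We may then regard the preliminary estimates as deterministic sequences satisfying Lemma C.1. Sums below run over $t>3T_0$. Restoring the first $3T_0=o(T)$ terms of the limiting martingales changes their normalized sums by $o_P(1)$.

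Let $w=w_0+w_1$ and $A_t=I_t(w(\tilde u_t)x_t',\,w(-\tilde u_t)x_t')'$. Direct algebra gives
$$m_t(\alpha)=A_t(y_t-Z_t'\alpha)+(\Delta_t\otimes x_tx_t')\delta,\tag{C.2}$$
where
$$\Delta_t=I_t\begin{pmatrix}w_0(\tilde u_t)1\{u_t>0\}-w_1(\tilde u_t)1\{u_t\le0\}\\ w_1(-\tilde u_t)1\{u_t>0\}-w_0(-\tilde u_t)1\{u_t\le0\}\end{pmatrix}.$$
For both choices of weights, $|A_t|\le C|x_t|$. Suppose that $(\mathbb EA_tZ_t')^{-1}$ is bounded and that
$$T^{-1}\sum\Delta_t\otimes x_tx_t'=o_P(T^{\varphi-1/2}).\tag{C.3}$$
Then $\hat J=\mathbb EA_tZ_t'+o_P(1)$. Since $\delta_0=O(T^{-\varphi})$, solving the linear system gives
$$\sqrt T(\hat\alpha-\alpha_0)=(\mathbb EA_tZ_t')^{-1}T^{-1/2}\sum A_t\varepsilon_t+o_P(1).\tag{C.4}$$

We also need a geometric observation. Let $\bar u_t=\tilde\gamma'Hg_t-\tilde c$ and $\zeta_t^\perp=(I-\tilde\gamma\tilde\gamma')\zeta_t$, and fix $C_1$. On $\{I_t=1,\ |\zeta_t^\perp|\le C_1\}$ we have $|g_t|\le C(1+|\bar u_t|)$, and hence $|\bar u_t-\lambda_Tu_t|\le o(1)(1+|\bar u_t|)$. Uniformly on this event,
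$$u_t\le0\ \Rightarrow\ \bar u_t\le o(1),\qquad u_t>0\ \Rightarrow\ \bar u_t\ge-o(1).\tag{C.5}$$

### C.3 Proofs of the Theorems

*Proof of Theorem 3.1.* Fix $\eta$. By (C.5), for large $T$, $\Delta_t\ne0$ requires $|\zeta_t|>\eta/2$. This event has probability at most $Ce^{-N\eta^2/C}=o(1/T)$. So all $\Delta_t$ vanish with probability tending to one.

By Assumption 1(iii), $(\mathbb EA_tZ_t')^{-1}$ is bounded, and (C.4) holds. It is the expansion of least squares with the true regimes on the retained periods. By Lemma C.1, the upper limit of the probability that a period is discarded is at most
$$\Pi(|u|\le C\eta)+\Pi\big(|g|\ge1/(C\eta)\big),$$
which tends to zero with $\eta$. Martingale orthogonality and the fourth moment bound show that the leading terms of (C.4) and of (3.1) with $r=0$ differ by a quantity tending to zero in $L^2$, as $T\to\infty$ and then $\eta\to0$. A diagonal argument finishes the proof. ∎

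*Proof of Theorem 3.2.* Since $N\asymp\log T$, we can choose $C_1$ so that $\mathbb P(|\zeta_t^\perp|>C_1\mid x_t,g_t)\le T^{-2}$.

Condition on $(x_t,g_t,\zeta_t^\perp)$, which determines $I_t$ and $u_t$. Because $N\operatorname{var}(\zeta_t)\to I$, the variable $\tilde u_t$ is then normal with mean $\bar u_t+o(1)|\zeta_t^\perp|$ and variance $(1+o(1))/N$. By (C.5) and Lemma B.1(i) and (iii),
$$|\mathbb E(\Delta_t\mid x_t,g_t)|\le T^{\underline\varphi-1/2+o(1)},\qquad|\Delta_t|\le T^{\underline\varphi+o(1)}.$$
Both the mean and the standard deviation of the left side of (C.3) are therefore at most $T^{\underline\varphi-1/2+o(1)}$. Since $\underline\varphi<\varphi$, (C.3) follows.

Lemmas B.1(ii) and C.1 give $A_t-A_t^\infty\to0$ in probability, and hence in $L^2$. So $A_t^\infty$ can replace $A_t$ in (C.4), which proves the first claim.

As the tuning parameters approach their limits, the continuity of $\kappa$ gives
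$$A_t^\infty\to(x_t'1\{u_t>r\},\,x_t'1\{u_t<-r\})'\quad\text{in }L^2(\Pi).$$
The limit is an invertible linear transformation of $Z_t1\{|u_t|>r\}$. The nonsingularity condition thus holds eventually, and a diagonal argument gives (3.1). ∎

*Proof of Theorem 5.1.* In both settings, $\max_t|\Delta_t||\hat\delta|=o_P(1)$. By (C.2), $T^{-1}\sum|m_t(\hat\alpha)-A_t\varepsilon_t|^2=o_P(1)$. Hence $\hat\Omega=\mathbb EA_tA_t'\varepsilon_t^2+o_P(1)$. This matrix has eigenvalues bounded away from zero, by Assumption 1(ii) and the boundedness of $(\mathbb EA_tZ_t')^{-1}$. Since $\mathbb E|A_t\varepsilon_t|^4\le C$, the martingale central limit theorem applies to (C.4). ∎

## Appendix D. Proof of Theorem 4.1

Assumptions 1 and 2 hold along every sequence of models in $\mathcal P_T$, and so does Assumption 3 with $\hat\Sigma=\Sigma_e$. The limits and error bounds in Appendix C do not depend on the sequence. Letting $T\to\infty$ and then moving the tuning parameters to their limits proves the upper bound in (i).

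We turn to the lower bound and drop the index $t$.

*Step 1: reduction to one dimension.* Reveal $v$ to the statistician. Since
$$\mathcal Y-\Lambda v-c_0\Lambda\gamma_0=\Lambda\gamma_0u+e,$$
a sufficient observation is $\mathcal O=(y,x,v,W)$, where
$$W=u+\sigma\nu,\qquad\sigma^{-2}=\gamma_0'\Lambda'\Sigma_e^{-1}\Lambda\gamma_0\sim N,$$
and $\nu$ is an independent standard normal variable. We work on the fixed probability space of $(x,g,\varepsilon,\nu)$, with $(x,g)\sim\Pi$.

If $\sigma\to0$, every square-integrable function $X$ of $(x,v,u,\varepsilon)$ satisfies
$$\mathbb E(X\mid\mathcal O)\to X\quad\text{in }L^2.\tag{D.1}$$
For bounded continuous $X$, this follows from $(W,\,y-x'\beta_0)\to(u,\varepsilon)$. The general case follows by density.

Until Step 5, let $0<\omega<\infty$. Fix $\overline\varphi\in(\varphi,1/2)$ and put $\bar r=\kappa(\overline\varphi)\sqrt\omega$.

*Step 2: a change in the factor density imitates a change in the coefficients.* Apply Lemma B.2 with $\bar\sigma^2=\sigma^2\sigma_0^2/(\sigma^2+\sigma_0^2)$ in place of $\sigma^2$, obtaining $\chi,q_0,q_1$. Let $\varpi(x,v)$ be bounded and vanish outside a set on which $|x|$ and $1/c(x,v)$ are bounded. Define
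$$V_T^0=T^\varphi\varpi\,\frac{n_{\sigma_0}(u)}{p(u\mid x,v)}\{q_1(u)-q_0(u)\},\qquad V=\varpi\,\frac{n_{\sigma_0}(u)}{p(u\mid x,v)}\,\chi(u)\,\frac{x'd_0\,\varepsilon}{\sigma_\varepsilon^2}.$$
The variable $V_T^0$ depends only on $(x,g)$, and $|V_T^0|\le CT^{1/2+\varphi-\overline\varphi}$. We claim that
$$\mathbb E(V_T^0\mid\mathcal O)\to V\quad\text{in }L^2.\tag{D.2}$$

Let $f_j(y)$ be the density of $\mathcal N(x'\beta_0+jx'\delta_0,\sigma_\varepsilon^2)$, and let $\dot f_j$ be its derivative with respect to the mean. Put $\mathcal Tq=(qn_{\sigma_0})\star n_\sigma$. Completing the square gives
$$\mathcal Tq(W)=(n_{\sigma_0}\star n_\sigma)(W)\cdot(q\star n_{\bar\sigma})\Big(\frac{\sigma_0^2W}{\sigma_0^2+\sigma^2}\Big).$$
The density $p_T$ of $(y,W)$ given $(x,v)$ is at least $c(x,v)\min(f_0,f_1)\,(n_{\sigma_0}\star n_\sigma)$. For any functions $f(y,x)$ and $q$, it follows that
$$\mathbb E\Big(\frac{\varpi f\,\mathcal Tq(W)}{p_T}\Big)^2\le C[f]^2\,\|q\star n_{\bar\sigma}\|_2^2,\qquad[f]^2:=\sup_{|x|\le C}\int\frac{f^2\,dy}{\min(f_0,f_1)}.\tag{D.3}$$

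Put $\chi_1=\chi1_{(0,\infty)}$ and $\chi_0=\chi-\chi_1$. By Bayes' rule and the supports of the $q_j$, $\mathbb E(V_T^0-V\mid\mathcal O)$ equals $\varpi/p_T$ times
$$T^\varphi f_0\,\mathcal T(q_1-q_0)+T^\varphi(f_1-f_0)\,\mathcal T(q_1-\chi)+\sum_{j=0}^1\big\{T^\varphi(f_1-f_0)-x'd_0\dot f_j\big\}\mathcal T\chi_j.$$
Taylor expansion of the normal density shows that $[f_0]$ and $[T^\varphi(f_1-f_0)]$ are bounded, and that $[T^\varphi(f_1-f_0)-x'd_0\dot f_j]\to0$. By (D.3) and Lemma B.2, each of the resulting terms tends to zero in $L^2$. With (D.1), this proves (D.2).

In particular, $\mathbb EV_T^0\to\mathbb EV=0$. The centered variable $V_T=V_T^0-\mathbb EV_T^0$ thus satisfies the same uniform bound and the same limit. Both properties extend to the linear span $\mathcal V$ of the variables $V$.

*Step 3: the closure of $\mathcal V$.* Let $b(x,v,u)$ be square integrable and vanish for $|u|\ge\bar r$. Suppose $b\varepsilon$ is orthogonal to $\mathcal V$. Varying $\varpi$ and using $x'd_0\ne0$ gives
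$$\int b(x,v,u)\,\chi(u)\,n_{\sigma_0}(u)\,du=0$$
for almost every $(x,v)$ and all $\chi$ in a countable dense set. Since $\int b^2n_{\sigma_0}\,du<\infty$ a.s. by Assumption 4, we get $b=0$.

The closure of $\mathcal V$ therefore contains every such $b\varepsilon$. We can thus choose a vector $V$ with entries in $\mathcal V$ so that $\mathcal S=Z\varepsilon/\sigma_\varepsilon^2+V$ is arbitrarily close in $L^2$ to $Z\varepsilon1\{|u|>\bar r\}/\sigma_\varepsilon^2$. Then $\mathcal I=\mathbb E\mathcal S\mathcal S'$ is arbitrarily close to $Q(\bar r)/\sigma_\varepsilon^2$.

*Step 4: the least favorable submodel.* For a fixed vector $\tau$, put
$$\alpha_\tau=\alpha_0+\tau/\sqrt T,\qquad d\Pi_\tau=(1+\tau'V_T/\sqrt T)\,d\Pi.$$
Since $\sup|V_T|/\sqrt T=O(T^{\varphi-\overline\varphi})$, this model belongs to $\mathcal P_T$ for large $T$. The likelihood ratio of $(y,x,g)$ is
$$\Big(1+\frac{\tau'V_T}{\sqrt T}\Big)\exp\Big\{\frac{\tau'Z\varepsilon}{\sigma_\varepsilon^2\sqrt T}-\frac{(\tau'Z)^2}{2\sigma_\varepsilon^2T}\Big\}.$$
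We may replace $Z$ here by $Z1\{|x|\le T^{1/4}\}$. This leaves the sample likelihood unchanged on an observable event whose probability tends to one. The ratio then has mean one and equals
$$1+T^{-1/2}\tau'(Z\varepsilon/\sigma_\varepsilon^2+V_T)+o(T^{-1/2})\quad\text{in }L^2.$$

Its conditional expectation given $\mathcal O$ is the likelihood ratio of $\mathcal O$. By (D.1) and (D.2), that ratio is $1+T^{-1/2}\tau'\mathcal S_T+o(T^{-1/2})$ in $L^2$, where $\mathcal S_T$ is centered and $\mathcal S_T\to\mathcal S$ in $L^2$. Expanding the logarithm, the log likelihood ratio of the sample is
$$\tau'X_T-\tfrac12\tau'\mathcal I\tau+o_P(1),\qquad X_T\xrightarrow{d}\mathcal N(0,\mathcal I).$$

Under this expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence satisfies
$$\sup_{F\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\tau\in F}\mathbb E_\tau\,\ell\big(\sqrt T(\hat\alpha-\alpha_\tau)\big)\ge\int\ell\,d\mathcal N(0,\mathcal I^{-1}).$$
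Let $\mathcal I\to Q(\bar r)/\sigma_\varepsilon^2$, and then let $\overline\varphi\downarrow\varphi$. By the continuity of $\kappa$ and $Q$, this proves the lower bound for $0<\omega<\infty$.

*Step 5: the endpoints.* If $\omega=0$, Step 4 with $V_T=0$ gives the bound.

If $\omega=\infty$, fix any $\omega'\in(0,\infty)$. For large $T$, the variable $W$ can be produced by adding independent noise to a measurement of $u$ with variance $\omega'/\log T$. The lower bound for $\omega'$ therefore applies. As $\omega'\to\infty$, $Q(\kappa(\varphi)\sqrt{\omega'})\to0$. Taking $\ell(z)=\min\{1,(|z|-B)_+\}$ proves (ii). ∎
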